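# No Independence Required: Identifiability and Estimation of High-Dimensional Probit Latent Class Models with Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a probit latent class model, each class generates ordinal responses by thresholding a correlated Gaussian vector. Dependence within classes can imitate differences between classes, so existing guarantees retain some independence, such as independent blocks of items. We show that no such structure is needed. Fix the number of classes, bound the thresholds, and let the correlation matrices be arbitrary apart from a lower bound on their eigenvalues. Without any separation, two models whose marginals of a fixed order agree within $\eta$ have mixing measures within $O(\eta^\alpha)$ after deleting $O(\log(1/\eta))$ items, uniformly in the number $J$ of items. If the classes differ on enough items, the parameters are identified exactly outside a bounded set of items. If they also differ after conditioning on any one or two latent coordinates at their thresholds, every parameter is identified, and is estimable from $N$ observations at the entry-wise rate $\sqrt{\log J/N}$. The extra condition cannot be dropped for this rate. The results hold for binary data, use no genericity, and cover models in which consistent clustering is impossible.

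## 1 Introduction

Latent class models explain the association among categorical responses by unobserved subpopulations. Their classical theory rests on *local independence*, under which the class accounts for all of the association. Survey items and genetic markers rarely satisfy this. The probit latent class model (Everitt, 1988; Uebersax, 1999) therefore gives each class its own latent correlation matrix.

This extension has two sources of association, and it is not clear that the data can tell them apart. A common factor within one class produces the same kind of correlation as a difference between two classes. For continuous data, the identifiability of Gaussian mixtures settles the matter (Yakowitz and Spragins, 1968). That argument uses information that thresholding destroys.

Lee and Gu (2026) gave high-dimensional guarantees when the items split into blocks that are independent within every class. They first recover every class label by spectral clustering, and then estimate the dependence class by class. This requires many independent blocks, a spectral gap, and a separation between thresholds that grows with the sample size. Other identifiability results also keep some independence or sparsity (see Supplement A). The underlying question remains: *does latent class analysis need any independence assumption at all?*

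For the probit model with many items, we show that it does not. The correlation matrices may be dense, may contain any number of strong factors, and may be unrelated across classes. Theorem 1 recovers the mixing measure on all but logarithmically many items with no condition on the classes. Theorems 2 and 3 give exact identification of separated classes. Theorem 4 attains the entry-wise rate of Lee and Gu for a fixed number of classes, without blocks and without recovering any label. We also find an obstruction to fast estimation: two classes can differ on every item while a threshold cannot be estimated faster than $N^{-1/4}$.

The proofs use Ramsey's theorem to find nearly exchangeable items inside an arbitrary model. On these items, distant classes are distinguished by their de Finetti measures. Nearby classes are harder, because their differences can be far smaller than the departure from exchangeability. We handle them through an exact triangular expansion of orthant probabilities. Its leading terms lie in a quotient algebra whose relevant part is a polynomial ring, so they cannot cancel. The resulting constants are independent of $J$, but they are not explicit.

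Section 2 describes the model, Section 3 states the results, Section 4 gives examples, and Section 5 discusses what remains open. All proofs are in the Supplement.

**Notation.** Write $[n]=\{1,\dots,n\}$. Let $\Phi,\phi$ be the standard normal distribution function and density, and let $\Phi_2(x,y,\rho),\phi_2(x,y,\rho)$ be their bivariate versions. For an index set $S$, $x|_S$ is a subvector and $\Sigma_S$ is a principal submatrix. The symbol $\lesssim$ hides a constant that does not depend on $J$ or $N$.

## 2 Model Setup

### 2.1 Probit latent class models

Let $V=[J]$ be the set of items, where item $j$ has $C_j\ge2$ categories. An individual belongs to class $Z=k$ with probability $\pi_k$, for $k\in[K]$. Given $Z=k$, draw $X\sim N(0,\Sigma_k)$ for a correlation matrix $\Sigma_k$, and define the responses by
$$R_j>a\iff X_j\ge\Delta_{j,a,k},\qquad a\in[C_j-1].$$
The thresholds are nondecreasing in $a$, and we call $a$ a *cut*. Call $\gamma_k=(\Delta_k,\Sigma_k)$ a *component*, and write $\theta=(\pi,\gamma_1,\dots,\gamma_K)$. Lee and Gu (2026) study the case in which the $\Sigma_k$ share a block-diagonal pattern.

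For $S\subset V$ and cuts $a=(a_j)_{j\in S}$, define the *moment* $G_{S,a}(\gamma)=\mathbb P_\gamma(R_j>a_j\text{ for all }j\in S)$, with $G_\emptyset=1$. For formal linear combinations of components, put
$$\Big\|\sum_ic_i\gamma_i\Big\|_r=\max_{|S|\le r,\;a}\Big|\sum_ic_iG_{S,a}(\gamma_i)\Big|,\qquad D_r(\theta,\theta')=\Big\|\sum_k\pi_k\gamma_k-\sum_k\pi_k'\gamma_k'\Big\|_r .$$
Thus $D_r$ is at most the total variation distance between the two response distributions.

### 2.2 Distances and separation

Let $d_S(\gamma,\gamma')$ be the largest absolute difference between corresponding thresholds or correlations of items in $S$. Put
$$d_S(\theta,\theta')=\max_k\max\{|\pi_k-\pi_k'|,\ d_S(\gamma_k,\gamma_k')\}.$$
Let $W_S(\theta,\theta')$ be the 1-Wasserstein distance between the two mixing measures under the cost $d_S$.

We say that $\theta$ is **$(m,\delta)$-separated** if
$$d_{V\setminus E}(\gamma_k,\gamma_{k'})\ge\delta\qquad\text{for all }k\ne k'\text{ and all }E\subset V\text{ with }|E|\le m.$$
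The differences may lie in thresholds or in correlations. Their locations are unknown and may vary with the pair of classes.

Let $T$ be a set of at most two items, each with a chosen cut $a_j$. For $U\subset T$, the **pinned component** $\gamma^U$ is obtained by conditioning on $X_j=\Delta_{j,a_j}$ for $j\in U$, and then standardizing the other coordinates together with their thresholds. We say that $\theta$ is **$(m,\delta)$-separated at $T$** if, for every $U\subset T$, the components $\gamma_1^U,\dots,\gamma_K^U$ are $(m,\delta)$-separated on $V\setminus T$.

### 2.3 Assumptions

We use one standing assumption.

**Assumption 1 (Bounded parameter space).** All components satisfy $C_j\le C_{\max}$, $|\Delta_{j,a}|\le M$ and $\lambda_{\min}(\Sigma)\ge\lambda>0$.

Write $\Theta$ for the resulting compact parameter space, and take $K\ge2$. Weights may vanish and components may coincide, so $\Theta$ includes all models with fewer classes. There is no upper bound on $\|\Sigma_k\|$. Unless stated otherwise, constants depend only on $(K,C_{\max},M,\lambda)$.

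## 3 Identifiability and Estimation with Entry-wise Guarantees

### 3.1 Arbitrary classes

Our first result applies to every pair of parameters.

**Theorem 1.** *There are constants $r,C,\alpha>0$ with the following property. If $\theta,\theta'\in\Theta$, $0<\eta\le1/2$ and $D_r(\theta,\theta')\le\eta$, then some set $E$ of at most $C\log(1/\eta)$ items satisfies*
$$W_{V\setminus E}(\theta,\theta')\le C\eta^{\alpha}.$$

In particular, if two models have the same response distribution, then deleting at most $s$ suitable items brings their mixing measures within $Ce^{-cs}$. Some deletion is unavoidable. If an item is independent of the rest within a class, that class can be split into two that differ only on this item, without changing the distribution.

### 3.2 Separated classes

For separated classes, the agreement becomes exact and the bound becomes linear.

**Theorem 2.** *There are constants $r,A$ with the following property. Let $0<\delta\le1/2$, and let $\theta\in\Theta$ be $(A\log(1/\delta),\delta)$-separated with $\min_k\pi_k\ge\delta$. For every $\theta'\in\Theta$, there are a labeling of its classes and a set $E$ of at most $A\log(1/\delta)$ items such that*
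$$d_{V\setminus E}(\theta,\theta')\le\delta^{-A}D_r(\theta,\theta').$$

No separation is assumed for $\theta'$. Hence the response distribution determines the class proportions within $\Theta$, and no model in $\Theta$ with fewer classes can produce it.

For comparison, let $D=\min_{k\ne k'}\|\Delta_k-\Delta_{k'}\|_2$. Exact clustering in Lee and Gu (2026, Proposition 1) requires $D^2$ to exceed a multiple of the largest block size times $\log N$. Deleting an item lowers $D^2$ by at most $4M^2C_{\max}$. So $D^2\ge C\log J$ already gives the separation in Theorem 2 with $\delta\asymp J^{-1/2}$, whatever the dependence.

### 3.3 Removing the exceptional items

The next result says which parameters are never exceptional.

**Theorem 3.** *For each $0<\delta\le1/2$ there are constants $m\ge A\log(1/\delta)$, $r$ and $C$, depending also on $\delta$, with the following property. Let $\theta\in\Theta$ be $(m,\delta)$-separated at $T$, with $\min_k\pi_k\ge\delta$, and let $\theta'\in\Theta$ be labeled as in Theorem 2. Then, in every class, the thresholds at the cuts of $T$ and the correlation within $T$ differ between $\theta$ and $\theta'$ by at most $CD_r(\theta,\theta')$.*

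*Consequently, if $\theta$ is $(m,\delta)$-separated at every $T$, then*
$$d_V(\theta,\theta')\le C\,D_r(\theta,\theta'),$$
*and $\theta$ is identifiable in $\Theta$ up to the labeling of its classes.*

**Remark 1 (Why pinning appears).** Consider binary items. A set $U$ of size $0$, $1$ or $2$ indexes a weight, a threshold or a correlation. By (1) below, the derivative of the moments in this parameter of class $k$ is proportional to
$$S\mapsto \mathbf 1\{U\subset S\}\,G_{S\setminus U}(\gamma_k^U).$$
If two pinned components coincide, two scores are collinear and the Fisher information is singular. Theorem 3 is a converse. Once these pairwise collinearities are excluded in a way that survives the deletion of $m$ items, no other obstruction remains, either local or global.

In familiar settings, separation at $T$ is automatic.

**Proposition 1.** *The parameter $\theta$ is $(m,\delta)$-separated at every $T$ in either of the following cases.*

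*(a) The $\Sigma_k$ share a block partition, and every two classes differ by at least $\delta$ within each of $m+3$ blocks.*

*(b) $\max_k\|\Sigma_k\|\le\Lambda$, and $\theta$ is $(m',2\delta)$-separated for a large enough $m'=m'(m,\delta,\Lambda)$.*

### 3.4 Estimation without clustering

Given $N$ independent response vectors, let $\hat\theta\in\Theta$ minimize the largest absolute difference between model moments and empirical moments of order at most $r$. Here $r$ is at least as large as in the theorem being applied. For $x>0$, put
$$\tau=\sqrt{\frac{r\log(JC_{\max})+x}{2N}} .$$

**Theorem 4.** *Suppose $\tau\le1/4$. With probability at least $1-2e^{-x}$, the following hold up to labeling.*

*(a) For any $\theta\in\Theta$, $W_{V\setminus E}(\hat\theta,\theta)\le C\tau^\alpha$ for some $E$ with $|E|\le C\log(1/\tau)$.*

*(b) Under the conditions of Theorem 2, $d_{V\setminus E}(\hat\theta,\theta)\le2\delta^{-A}\tau$ for some $E$ with $|E|\le A\log(1/\delta)$.*

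*(c) Under the conditions of Theorem 3 at every $T$, $d_V(\hat\theta,\theta)\le C\tau$, where $C$ depends also on $\delta$. After enlarging $m$, the same entry-wise bound is attained by an estimator computable in time $(NJ)^{O(1)}$.*

Part (c) is the usual entry-wise rate for Gaussian data with known labels. It also gives block recovery when blocks exist. If each shared block is connected by pairs with $\max_k|\sigma_{jl,k}|>2C\tau$, the blocks are exactly the connected components of the graph $\{\max_k|\hat\sigma_{jl,k}|>C\tau\}$. Lee and Gu's precision-matrix guarantees use the earlier steps only through such an entry-wise bound, so they carry over as well.

## 4 Examples

All examples have two equally likely classes and binary items, with $M$ large enough and $\lambda$ small enough.

**Estimation when clustering is impossible.** Let all correlations equal $\rho\in(0,1)$, and let all thresholds equal $t>0$ in one class and $-t$ in the other. The responses depend on the class only through a common factor with law $N(\mp t,\rho)$. Every classifier therefore errs with probability at least $\Phi(-t/\sqrt\rho)$, however large $J$ is. Pinning $u\le2$ items gives thresholds $\pm t(1-\rho)/(1+(u-1)\rho)$ before rescaling. Hence Theorem 4(c) applies for large $J$.

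As $\rho\to1$, the moments of any fixed order approach those of a single class with zero thresholds. The constants must therefore depend on $\lambda$.

**Classes that differ only in dependence.** Let all thresholds be zero. Split the items into independent pairs, with correlation $\rho$ in one class and $-\rho$ in the other. Then $D=0$, and the responses are pairwise independent in the population. By Proposition 1(a), Theorem 4(c) still recovers the unknown pairs and both correlation matrices for large $J$.

**An exceptional item.** Let both classes have the equicorrelation matrix $\Sigma$ of the first example, with threshold vectors $0$ and $\Sigma e_1$. They differ by at least $\rho$ on every item, yet they coincide after item 1 is pinned. Move the two thresholds of item 1 by $s/\phi(0)$ and $-s/\phi(1)$. By Remark 1, each response probability changes by $O(s^2)$. For fixed $J$ these probabilities are positive, so the Hellinger distance is also $O(s^2)$. Le Cam's two-point bound shows that the local minimax error for these thresholds is at least of order $N^{-1/4}$. Thus the set $E$ in Theorem 2 cannot be taken empty.

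## 5 Discussion

With enough items, Gaussian-copula dependence and finite heterogeneity can be told apart without any structural restriction. Block independence remains valuable for computation and interpretation, but it is not what makes the model identifiable.

Our constants come from compactness and Ramsey's theorem and may be very large. The same is true of the exponent in the running time. The results therefore describe what is statistically possible. They do not replace the practical algorithm of Lee and Gu (2026), whose theory also allows $K$ to grow.

We have not settled whether two models with the same distribution, and no separation, must agree *exactly* after a bounded number of deletions. Our argument stops at differences that decay geometrically along the items. If $a_j=10^{-j}$ and $\sigma_{jl}=2a_ja_l/(a_j^2+a_l^2)$, then $(\sum_ja_jz_j)^2=0$ in the algebra of Supplement B.1, so leading terms do cancel. We also do not know whether items like the one in the last example are always identifiable at some slower rate.

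---

# Supplement

Section A reviews related work. Section B proves the main results from five lemmas, and Section C proves the lemmas.

## A Additional Related Work

**Latent class models.** Allman et al. (2009) prove generic identifiability from conditionally independent groups of variables. Under local independence, Tahmasebi et al. (2018) give strict identifiability when enough variables distinguish the classes, and our separation condition is in that spirit. Bowers and Culpepper (2022) obtain generic identifiability with unknown groups of dependent items. Anandkumar et al. (2012) and Mazaheri et al. (2023) treat sparse graphs under rank or genericity conditions. Ranalli and Rocci (2016) fit thresholded Gaussian mixtures by pairwise likelihood.

**Identifiability with many items.** Douglas (2001) and Cui and Xu (2026) show that the ambiguity in certain latent trait models vanishes as items are added. Cui and Xu allow a nonparametric latent distribution, but their responses are independent given a latent vector of fixed dimension. We assume no such vector.

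**Gaussian mixtures.** Belkin and Sinha (2010) and Moitra and Valiant (2010) prove polynomial identifiability from continuous observations. Theorem 1 is a counterpart for data in which each coordinate may be reduced to one bit. Chen and Yang (2026) study clustering from dithered one-bit data with independent noise coordinates.

**Borrowed techniques.** The normalized contradiction argument goes back to Chen (1995), and the tree of scales to Heinrich and Kahn (2018). Merging components across a gap in scales follows Moitra and Valiant (2010). The role of the heat equation in mixture rates is developed by Ho and Nguyen (2016). The first part of Lemma 2 is the Gaussian case of Ryll-Nardzewski (1957). Lemma 4 adapts the filtration argument of Hoffman (2000), and Lemma 5 uses the method of Ostrowski (1946).

## B Proof of Main Results

### B.1 Tools

**Expansions.** Once a cut is chosen for each item, we subtract the thresholds from $X$. A component becomes a law $\gamma=N(\mu,\Sigma)$ with $\mu=-\Delta$, and $G_S(\gamma)=\mathbb P(X|_S>0)$. Pinning a finite set $U$ means conditioning on $X|_U=0$ and rescaling to unit variances. This preserves the eigenvalue bound.

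Write $\partial_j=\partial/\partial\mu_j$ and $\partial_T=\prod_{j\in T}\partial_j$. Let $\phi_U(\gamma)>0$ be the density of $X|_U$ at zero. For $j\neq l$ and disjoint $U,S$,
$$\frac{\partial G_S}{\partial\sigma_{jl}}=\partial_j\partial_lG_S,\qquad \partial_UG_{U\cup S}(\gamma)=\phi_U(\gamma)\,G_S(\gamma^U).\tag{1}$$
The first identity is due to Plackett (1954), and the second follows by differentiating the limits of integration. Moreover,
$$\Big(\mu_j+\sum_l\sigma_{jl}\partial_l\Big)\partial_jG_S=0.\tag{2}$$
Indeed, the operator in parentheses multiplies the Gaussian density by $x_j$, and $\partial_jG_S$ is either zero or an integral of that density over part of $\{x_j=0\}$.

Put $z_T=\prod_{j\in T}z_j$. For a multi-affine expression $P=\sum_Tp_Tz_T$, define
$$\langle P,\gamma\rangle_S=\sum_{T\subset S}p_T\,\partial_TG_S(\gamma).$$
This system is triangular, with diagonal entries $\phi_S(\gamma)$. Hence every family $y=(y_S)$ equals $\langle P,\gamma\rangle$ for exactly one $P$, which we call the *expansion of $y$ at $\gamma$*. For fixed $|T|$, the linear maps between $(p_S)_{S\subset T}$ and $(y_S)_{S\subset T}$ are uniformly bounded under Assumption 1.

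**The algebra of leading terms.** The top-order part of (2) leads to the graded algebra
$$\mathcal A_S(\Sigma)=\mathbb R[z_j:j\in S]\big/\big(z_j(\Sigma_Sz)_j:\ j\in S\big).$$
In it, $z_T(\Sigma z)_j=0$ for $j\in T$. Solving these equations gives
$$z_Tz_j=-\sum_{l\in S\setminus T}(\Sigma_T^{-1}\Sigma_{T,l})_j\,z_Tz_l,\qquad j\in T,\tag{3}$$
so the monomials $z_T$ span. All principal minors of $\Sigma$ are nonzero, so the $|S|$ defining quadrics have no common complex zero except the origin. By Bézout's theorem the algebra has dimension $2^{|S|}$, and the $z_T$ form a basis.

Write $[z_T]f$ for the coefficient of $z_T$ in this basis. It is continuous in $\Sigma$ by (3). It does not depend on $S\supset T$, because setting variables to zero respects the relations.

**Lemma 1.** *Let $\gamma=N(\mu,\Sigma)$ and $\gamma'=N(\mu+Hb,\Sigma+H^2B)$ be components, where $0<H\le1$ and the entries of $b,B$ lie in $[-1,1]$. Put $q=b^\top z+z^\top Bz/2$. In the expansion of $\langle z_{T'},\gamma'\rangle$ at $\gamma$, the coefficient of $z_T$ is zero unless $T'\subset T$. In that case it equals*
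$$H^{|T|-|T'|}\big\{[z_T](z_{T'}e^{q})+O(H)\big\},$$
*uniformly for fixed $|T|$.*

**Arrays.** An *array* consists of a finite set $T_0$ of distinguished items and of items $(t,a)$. The *rows* $t$ form a countable ordered set, and the *columns* are $a\in[p]$ with $p\ge2$. A function of tuples of items is *spreadable* if it depends on the rows only through their relative order. A component is *homogeneous* if $\mu$ and $\Sigma$ are spreadable. A *bounded polynomial* is a multi-affine expression with bounded degree and bounded coefficients. The arrays in Lemmas 2–4 have infinitely many rows.

We use two operations on a sequence of finite arrays whose numbers of rows tend to infinity.

- **Homogenization.** Take finitely many uniformly bounded functions of tuples of bounded length. After passing to a subsequence and to subsets of rows, still growing in number, each function is uniformly within $o(1)$ of a spreadable limit. To see this, color tuples of rows by the rounded values, apply Ramsey's theorem, and let the rounding error tend to zero slowly.
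- **Extraction.** Take finitely many sequences of uniformly bounded polynomials, with some coefficient bounded away from zero. Keep $T_0$, the rows meeting that monomial, and the longest run of consecutive other rows. Along a subsequence, the polynomials converge coefficientwise to bounded polynomials on an infinite array, not all zero. Spreadable limits are unaffected.

**Lemma 2.** *(a) Under a homogeneous component, row $t$ equals $Y+\varepsilon_t$. Here $Y$ is jointly Gaussian with $X$, and the $\varepsilon_t$ are i.i.d. $N(0,\Psi)$, independent of $(Y,X|_{T_0})$, with $\Psi\succeq\lambda I$. In particular, the rows are exchangeable.*

*(b) Suppose two homogeneous components differ on the rows, and let $U$ be a finite set of row items. After $U$ is pinned, they still differ on the rows not meeting $U$.*

**The de Finetti variable.** Split the rows into infinite sets, one for each pair $\{a,b\}$ of columns. From a row in the set for $\{a,b\}$, keep only these two columns, and call the result a *unit* of type $\{a,b\}$. For this type, put
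$$(x,y,\rho)=\Big(\frac{Y_a}{\sqrt{\Psi_{aa}}},\frac{Y_b}{\sqrt{\Psi_{bb}}},\frac{\Psi_{ab}}{\sqrt{\Psi_{aa}\Psi_{bb}}}\Big),\qquad f(x,y,\rho)=\big(\Phi(x),\Phi(y),\Phi_2(x,y,\rho)\big).$$
Stacking the types gives a Gaussian vector $\xi$ whose $\rho$-coordinates are constant. The stacked map $f$ is a diffeomorphism onto an open subset of a cube. Since $\operatorname{Var}(x)=1/\Psi_{aa}-1$, the law of $\xi$ determines the component on the rows.

Given $\xi$ and $X|_{T_0}$, the units are independent. So for $S_0\subset T_0$ and a finite set $S$ of items in units,
$$G_{S_0\cup S}=\mathbb E\big[\mathbf 1\{X|_{S_0}>0\}\,F_S(f(\xi))\big].\tag{4}$$
Here $F_S$ is a monomial with one factor for each unit that meets $S$. Every monomial arises in this way.

The next two lemmas treat distant and nearby components, respectively.

**Lemma 3.** *Let $\gamma_1,\dots,\gamma_l$ be homogeneous. Suppose that for each $U\subset T_0$, the $\gamma_i^U$ are distinct on the rows. If bounded polynomials $P_i$ satisfy $\sum_i\langle P_i,\gamma_i\rangle=0$, then all $P_i=0$.*

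**Lemma 4.** *Let $T_0=\emptyset$, and let $\Sigma$ belong to a homogeneous component. Let $q_1,\dots,q_l$ be distinct spreadable multi-affine polynomials of degree at most two, without constant terms. If bounded polynomials $P_i$ satisfy $\sum_iP_ie^{q_i}=0$ in $\mathcal A_S(\Sigma)$ for every finite $S$, then all $P_i=0$.*

The last lemma is needed only for Theorem 3.

**Lemma 5.** *Let $q_1,\dots,q_l$ be distinct real polynomials in one variable $s$, of degree at most two and vanishing at zero. Let each $g_i$ be a real linear combination of functions $\Phi(\ell(s))$ and $\Phi_2(\ell(s),\tilde\ell(s),\sigma)$, with $\ell,\tilde\ell$ affine and $|\sigma|<1$. If $\sum_ie^{q_i}g_i\equiv0$, then all $g_i\equiv0$.*

### B.2 The main inequality

Let $h_S$ be the metric obtained from $d_S$ by replacing each correlation difference by its square root. Call two components *$r$-spread* on $V$ if $h_{V\setminus E}\ge h_V/2$ whenever $|E|\le r$.

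**Proposition 2.** *There is an integer $r\ge2$ with the following property. Let $\gamma_1,\dots,\gamma_l$, with $l\le2K$, be distinct and pairwise $r$-spread on an item set $V$. Put $h_*=\min\{1,\min_{i\ne i'}h_V(\gamma_i,\gamma_{i'})\}$. Suppose $h_V(\gamma_i,\gamma_i')\le h_*/r$ and $c_i,c_i'\ge0$. Then some $E$ with $|E|\le r$ satisfies*
$$\max_i\big\{|c_i-c_i'|+c_i'\,d_{V\setminus E}(\gamma_i,\gamma_i')\big\}\le r\,h_*^{-r}\Big\|\sum_i(c_i\gamma_i-c_i'\gamma_i')\Big\|_r.\tag{5}$$

*Proof.* The densities $\phi$ and $\phi_2$ are bounded below on the parameter space. Moments of orders zero, one and two therefore give
$$|c-c'|+c'\,d_V(\gamma,\gamma')\lesssim\|c\gamma-c'\gamma'\|_2.\tag{6}$$
This settles $l=1$.

If the proposition fails, there is a counterexample with $r=n$ for each $n$, and we may fix $l\ge2$ along a subsequence. We suppress the index $n$. Let $\nu$ be the combination on the right of (5), and let $u_*$ be the minimum of the left side over $|E|\le n$. Then
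$$u_*>n\,h_*^{-n}\|\nu\|_n.\tag{7}$$
Implied constants below may depend on the sequence and on fixed degrees, but not on $n$.

**Step 1. Selecting items.** Write $h_{ii'}=h_V(\gamma_i,\gamma_{i'})$. The spread condition forces $|V|>n$. Greedily choose $\lfloor n/p\rfloor$ disjoint rows of $p=l(l-1)+2$ items, with one cut for each item. Each row contains:

- for each $i<i'$, two items on which the $h$-distance between $\gamma_i$ and $\gamma_{i'}$ is at least $h_{ii'}/2$;
- two items on which the left side of (5) is at least $u_*$.

This is possible because at most $n$ items have been used at any stage. Homogenize the functions
$$\mu_i,\qquad \Sigma_i,\qquad(\mu_i-\mu_{i'})/h_{ii'},\qquad(\Sigma_i-\Sigma_{i'})/h_{ii'}^2 .$$
For each pair $i\ne i'$, the limits of the last two are not both zero. From now on we use only the retained items and cuts. The numbers $h_{ii'}$ keep their original values.

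**Step 2. A tree of scales.** Pass to a subsequence on which the $h_{ii'}$ and their ratios converge in $[0,\infty]$. Define a tree of subsets of $[l]$, each with a *scale* $H$. The root is $[l]$, with scale $1$. A singleton is a leaf, with scale $h_*/n$. Any other node has its diameter $\max h_{ii'}$ as its scale. The children of a non-leaf node are the classes of the equivalence relation $h_{ii'}/H\to0$.

The root may have a single child, but every other non-leaf node has at least two, so the tree is finite. The scale of a child is of smaller order than that of its parent. For large $n$, non-leaf scales lie in $[h_*,1]$.

For a node $\mathcal C$, put $u(\mathcal C)=\max_{i\in\mathcal C}\{|c_i-c_i'|+c_i'd(\gamma_i,\gamma_i')\}$, where $d$ is computed on the retained items. For a non-root node, choose one of its $\gamma_i$ as a *base*. Let $P^{\mathcal C}$ be the expansion at this base of
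$$\sum_{i\in\mathcal C}\{c_iG(\gamma_i)-c_i'G(\gamma_i')\},$$
and let $s_e(\mathcal C)$ be its largest absolute coefficient of degree $e$.

We claim that for each non-root node, along a further subsequence, there are integers $\bar e,\kappa$ such that
$$s_e\lesssim\max_{e'\le\bar e}s_{e'}H^{e-e'}\quad\text{for each }e>\bar e,\qquad\qquad \max_{e\le\bar e}s_e\gtrsim h_*^{\kappa}\,u(\mathcal C).\tag{8}$$
We prove this from the leaves upward.

**Step 3. Leaves.** Take $\bar e=2$ and $\kappa=0$. The second bound follows from (6) and triangularity.

For the first bound, let $h\le H$ be the $h$-distance between $\gamma_i$ and $\gamma_i'$ on the retained items. The case $h=0$ is trivial. Otherwise apply Lemma 1 with scale $h$ and $T'=\emptyset$, so that the largest absolute entry of $(b,B)$ is $1$. This gives $s_e\lesssim c_i'h^e$ for $e\ge1$, and
$$p_{\{j\}}=-c_i'h\{b_j+O(h)\},\qquad p_{\{j,j'\}}=-c_i'h^2\{B_{jj'}+O(\|b\|_\infty^2+h)\}.$$
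If $\|b\|_\infty$ exceeds a small constant, then $s_1\gtrsim c_i'h$. Otherwise some $|B_{jj'}|=1$, and $s_2\gtrsim c_i'h^2$. The first bound in (8) follows in both cases.

**Step 4. Internal nodes.** Let $\mathcal C$ have scale $H$, and suppose its children $\mathcal C_v$ satisfy (8) with degrees $\bar e_v$. Put
$$\beta=\max_v\max_{e\le\bar e_v}s_e(\mathcal C_v)/H^e .$$
Since $H\le1$, we have $\beta\gtrsim h_*^{\kappa}u(\mathcal C)$ for some $\kappa$. If $\beta=0$ along a subsequence, all the expansions vanish and (8) is trivial. So assume $\beta>0$.

The coefficients of $P^{\mathcal C_v}(z/H)/\beta$ are at most one in absolute value in degrees up to $\bar e_v$, with equality for some $v$. In each higher degree they tend to zero uniformly, by (8) and because the child's scale is $o(H)$. Extraction gives limits $P_v$, which are bounded polynomials and are not all zero.

Suppose $\mathcal C$ is not the root, so that $H\to0$. Write the base of $\mathcal C_v$ relative to that of $\mathcal C$ as in Lemma 1. By Step 1, the corresponding polynomials converge to spreadable limits $q_v$. These limits are distinct, because different children are at distance of order $H$. By Lemma 1, the ratios $p^{\mathcal C}_T/(\beta H^{|T|})$ are uniformly bounded in each degree. On the extracted array they converge to
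$$[z_T]\sum_vP_ve^{q_v}.$$
By Lemma 4, this limit is nonzero for some $T$. Set $\bar e=|T|$. Then $s_e(\mathcal C)\lesssim\beta H^e$ for each $e$, and $s_{\bar e}(\mathcal C)\gtrsim\beta H^{\bar e}\ge\beta h_*^{\bar e}$. This proves (8).

**Step 5. The root.** Construct $\beta$ and the $P_v$ as in Step 4, with $H=1$. By Step 1, $\beta\gtrsim h_*^\kappa u_*>0$. The bases of the children converge to distinct homogeneous components $\gamma_v$. The moments of $\nu/\beta$ converge to $\sum_v\langle P_v,\gamma_v\rangle$, which is nonzero at some finite $S$ by Lemma 3. Hence $\|\nu\|_{|S|}\gtrsim h_*^\kappa u_*$. This contradicts (7) for large $n$. ∎

### B.3 Proof of results from Sections 3.1 and 3.2

*Proof of Theorem 1.* Take $r$ from Proposition 2. Pool the $2K$ components, which form $L=K(2K-1)$ pairs. Start with $E=\emptyset$. While some pair has $h_{V\setminus E}>\eta$ and is not $r$-spread on $V\setminus E$, add to $E$ at most $r$ items whose deletion halves its distance. Distances start below $2M+2$ and never increase. The process therefore stops with $|E|\lesssim\log(1/\eta)$. We now work on $V\setminus E$.

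Put $\alpha=(r+1)^{-(L+1)}$, $\epsilon_0=\eta^\alpha$ and $\epsilon_{i+1}=\epsilon_i^{r+1}$, so that $\epsilon_{L+1}=\eta$. We may assume $\epsilon_0\le1/2$, since otherwise the claim holds for large $C$. One of the $L+1$ intervals $(\epsilon_{i+1},\epsilon_i]$ contains no pairwise distance. Since $2\epsilon_{i+1}\le\epsilon_i$, the relation $h\le\epsilon_{i+1}$ splits the components into groups.

Replace each component by a representative of its group. This changes each moment of order at most $r$ by $O(\epsilon_{i+1})$. The representatives are more than $\epsilon_i>\eta$ apart, so they are $r$-spread. Apply Proposition 2 with each primed component equal to its unprimed one, and with $c,c'$ the masses of the groups under $\theta,\theta'$. The masses differ by
$$O\big(\epsilon_i^{-r}(\eta+\epsilon_{i+1})\big)=O(\epsilon_i).$$
Transporting the common mass within each group gives $W_{V\setminus E}\lesssim\epsilon_i\le\eta^\alpha$. ∎

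*Proof of Theorem 2.* Put $\eta=\delta^{A_0}$ for a large constant $A_0$, and take $A$ much larger than $A_0$. If $D_r>\eta$, the claim holds with $E=\emptyset$, because $d_V$ is bounded.

Otherwise, Theorem 1 deletes $O(A_0\log(1/\delta))$ items and gives $W\le w:=C\delta^{\alpha A_0}$. On the remaining items, each $\gamma_k$ is within $d$-distance $w/\delta$ of some component of $\theta'$. For large $A_0$, separation makes this matching one-to-one, and after relabeling $h(\gamma_k,\gamma_k')\le\delta/r$.

Delete further items, as in the previous proof, until the $\gamma_k$ are pairwise $r$-spread. Their distances stay at least $\delta$ as long as at most $A\log(1/\delta)$ items have been deleted. For large $A$, the process therefore stops after $O(\log(1/\delta))$ steps. Proposition 2 deletes at most $r$ more items and gives
$$|\pi_k-\pi_k'|+\pi_k'\,d_{V\setminus E}(\gamma_k,\gamma_k')\le r\delta^{-r}D_r .$$
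Since $d$ is bounded and $\pi_k\ge\delta$, we obtain $d_{V\setminus E}(\theta,\theta')\lesssim\delta^{-r-1}D_r$. ∎

### B.4 Proof of results from Section 3.3

*Proof of Theorem 3.* Suppose there is a counterexample with $m=r=C=n$ for all large $n$. The error $u$ on $T$ satisfies $u>nD_n$, so $D_n\to0$.

Make $T$ the distinguished set. Choose disjoint rows that avoid $T$ and the bounded set $E$ of Theorem 2. For each $U\subset T$ and $k<k'$, each row contains two items, with cuts, on which $\gamma_k^U$ and $\gamma_{k'}^U$ differ by at least $\delta$. The number of rows tends to infinity. Homogenize all components of $\theta$ and $\theta'$, and let the weights converge.

The two limit mixtures have equal moments of all orders. By Theorem 2, they have the same weights, and their corresponding components agree on the rows. For each $U\subset T$, the limit components $\gamma_k^U$ are distinct on the rows.

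**Step 1. The limits agree everywhere.** Let $S_0$ consist of one or two items, and move any row meeting it into the distinguished set. The variable $\xi$ has the same law under $\gamma_k$ and $\gamma_k'$. Let $q_k$ be its cumulant generating function. The $q_k$ are distinct polynomials of degree at most two.

By (4), the finite signed measure
$$\sum_k\pi_k\big\{\mathbb P_{\gamma_k}(X|_{S_0}>0,\ \xi\in\cdot)-\mathbb P_{\gamma_k'}(X|_{S_0}>0,\ \xi\in\cdot)\big\}$$
annihilates all polynomials in $f(\xi)$. Since $f$ is bounded and injective, the measure is zero.

Choose $v$ so that the polynomials $s\mapsto q_k(sv)$ are distinct, and integrate $e^{sv^\top\xi}$. Exponential tilting shifts the mean of $X|_{S_0}$ linearly in $s$ and preserves its covariance. We obtain
$$\sum_k\pi_ke^{q_k(sv)}g_k(s)=0,$$
where $g_k$ has the form required by Lemma 5 and $g_k(0)=G_{S_0}(\gamma_k)-G_{S_0}(\gamma_k')$. By that lemma, $g_k(0)=0$. Moments of orders one and two determine a component, so $\gamma_k=\gamma_k'$ in the limit.

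**Step 2. Linearization.** Let $\epsilon\ge u$ be the largest difference between $\theta$ and $\theta'$ among the weights and the parameters of the retained items and cuts. By Step 1 and uniform convergence, $\epsilon\to0$. Consider
$$\frac1\epsilon\Big\{(\pi_k'-\pi_k)+\pi_k\sum_j(\mu'_{j,k}-\mu_{j,k})z_j+\pi_k\sum_{j<l}(\sigma'_{jl,k}-\sigma_{jl,k})z_jz_l\Big\}.$$
These polynomials are uniformly bounded, and some coefficient has absolute value at least $\delta$. Extraction gives limits $P_k$, not all zero. By (1) and Taylor's theorem, the difference of the moments divided by $\epsilon$ converges to $\sum_k\langle P_k,\gamma_k\rangle$. This limit vanishes because $D_n/\epsilon<1/n$, which contradicts Lemma 3.

The last assertion follows by taking all $T$, since the labeling does not depend on $T$ and Theorem 2 controls the weights. ∎

*Proof of Proposition 1.* (a) The set $T$ and the deleted items together meet at most $m+2$ blocks. Pinning does not change the other blocks.

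(b) Each row of $\Sigma_k$ has Euclidean norm at most $\Lambda$. Hence all but $2K\Lambda^2/\epsilon^2$ items have absolute correlation at most $\epsilon$ with the items of $T$ in every class. On those items, pinning changes each parameter by $O(\epsilon)$. Take $\epsilon$ to be a small multiple of $\delta$. ∎

### B.5 Proof of results from Section 3.4

*Proof of Theorem 4.* There are at most $(JC_{\max})^r$ nonconstant moments of order at most $r$. By Hoeffding's inequality, with probability at least $1-2e^{-x}$, all empirical moments are within $\tau$ of their means. On this event $D_r(\hat\theta,\theta)\le2\tau$, and Theorems 1–3 give the three bounds.

It remains to construct the polynomial-time estimator. We may assume that $\tau$ is below a small constant. Put $m_0=\lceil A\log(1/\delta)\rceil$, take $m_1\ge3m_0$ large enough for Theorem 3, and assume separation with $m=2m_1$. Each required separation is then witnessed by $m_1+1$ disjoint sets of at most two items. So every $T$ lies in an item set of bounded size on which $\theta$ is $(m_1,\delta)$-separated at $T$.

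For every item set $S$ of bounded size, list a net of the parameter space on $S$, closed under relabeling, with mesh a small multiple of $\tau$. Call a net point *feasible* if its moments, computed to accuracy $\tau/4$, are within $2\tau$ of the empirical ones. The point nearest the truth is feasible. All dimensions are bounded, so the enumeration and integration take time $(NJ)^{O(1)}$.

To fix labels, search for a set $V_0$ of bounded size and a feasible point $\theta^0$ on it with two properties. First, $\theta^0$ is $(3m_0,\delta/2)$-separated. Second, every feasible point on $V_0$ can be labeled to lie within $\delta/20$ of $\theta^0$ outside $m_0$ items. Such a pair exists by Theorem 2.

Call a feasible point on $S\supset V_0$ *aligned* if it is within $\delta/10$ of $\theta^0$ on all but $m_0$ items of $V_0$. There is one labeling of the truth for which the nearest net point is aligned for every $S$. For each scalar parameter, choose a bounded-size $S\supset V_0$ containing its items so as to minimize its range over aligned points. Report any value in that range.

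Suppose $S$ contains the witnesses for the relevant $T$. Under the labeling of Theorem 2, a feasible point is within $\delta/5$ of $\theta^0$ outside $2m_0$ items of $V_0$. By the separation of $\theta^0$, no other labeling can be aligned. Theorems 2 and 3 then show that the range for this $S$ is $O(\tau)$. The selected range is no longer, and it contains a value within $O(\tau)$ of the truth. ∎

## C Proof of Lemmas

*Proof of Lemma 1.* Only the items in $T$ matter. If $T'\not\subset T$, then $\partial_{T'}G_S=0$ for all $S\subset T$, which gives the first claim.

Differentiate (2) repeatedly in $\mu$. This shows that a homogeneous polynomial of degree $e$ in the defining ideal, read as a differential operator, acts on the $G_S$ at $\gamma$ like an operator of order below $e$. By induction, any operator of order $e$ has an expansion of degree at most $e$. The degree-$e$ part of this expansion is the class of the operator's top-order part in $\mathcal A_T(\Sigma)$.

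The path $N(\mu+sb,\Sigma+s^2B)$, $0\le s\le H$, satisfies Assumption 1 by convexity. Put $k=|T|-|T'|$, and let $(e^q)_i$ be the homogeneous part of $e^q$ of degree $i$. By (1) and Taylor's theorem in $s$,
$$\partial_{T'}G_S(\gamma')=\sum_{i=0}^kH^i\,\big(z_{T'}(e^q)_i\big)(\partial)\,G_S(\gamma)+O(H^{k+1}),\qquad S\subset T.$$
Terms with $i<k$ have order below $|T|$, so they contribute nothing to the coefficient of $z_T$. The term $i=k$ contributes $H^k[z_T](z_{T'}e^q)$. ∎

*Proof of Lemma 2.* (a) Spreadable parameters depend only on order patterns, so we may index the rows by $\mathbb N$. Write $X_t$ for row $t$, and let $\Gamma=\operatorname{Cov}(X_t,X_{t'})$ for $t<t'$. For each $v$, the sequence $v^\top X_t$ is equicorrelated. Hence the row averages converge in $L^2$ to some $Y$.

We have $\operatorname{Cov}(X_t,Y)=\Gamma$, and averaging over $t$ gives $\operatorname{Var}(Y)=\Gamma$. In particular, $\Gamma$ is symmetric. The Gaussian residuals $\varepsilon_t=X_t-Y$ are then uncorrelated with each other, with $Y$, and with $X|_{T_0}$. Finally, $2v^\top\Psi v=\operatorname{Var}(v^\top X_1-v^\top X_2)\ge2\lambda\|v\|^2$.

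(b) Suppose the pinned components agree. By exchangeability, they also agree when $U$ is replaced by any of three copies $U_1,U_2,U_3$ lying in disjoint sets of rows. Let $S$ be a finite set of items in further rows.

On $S\cup U_1\cup U_2\cup U_3$, write each density as a multiple of $\exp(w^\top x-x^\top\Omega x/2)$. The numbers $w_j/\sqrt{\omega_{jj}}$ and $\omega_{jl}/\sqrt{\omega_{jj}\omega_{ll}}$ are invariant under positive rescaling of coordinates, and they determine the law up to such rescaling. Pinning $U_i$ simply discards those that involve $U_i$. Each of them avoids some $U_i$, so all of them agree for the two components. Both components have unit variances, so they agree on $S$. By exchangeability they agree on the rows, a contradiction. ∎

*Proof of Lemma 3.*

**Step 1. Reduction to symmetric polynomials.** Suppose some coefficient is nonzero, and move the rows meeting its monomial into $T_0$. The hypothesis persists by Lemma 2. Form units from the remaining rows and discard the other row items.

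Average the $P_i$ over permutations of the first $n$ units of each type, and take a coefficientwise subsequential limit. The relation persists by exchangeability. The coefficients on subsets of $T_0$ are unchanged, and the limits are symmetric within each type.

Choose a minimal $U\subset T_0$ such that some $P_i$ has a nonzero monomial $z_T$ with $T\cap T_0=U$. On $U$ and the units, $P_i=z_U\tilde P_i$. By (1), the relation at the sets $U\cup S$ becomes a relation among the $\gamma_i^U$. Its polynomials are the $\tilde P_i$, multiplied by $\phi_U(\gamma_i)$ and with each variable divided by its conditional standard deviation. They are still symmetric and not all zero. We may therefore assume that $T_0=\emptyset$ and that the $P_i$ are symmetric polynomials on the units.

**Step 2. Passing to the de Finetti variable.** Subscripts on $f$ denote partial derivatives. In (4), differentiating in the first mean, the second mean, or both means of a unit replaces that unit's factor by the corresponding entry of $f_x$, $f_y$ or $f_{xy}=f_\rho$, times a constant. By symmetry and the product rule,
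$$\langle P_i,\gamma_i\rangle_S=\mathbb E_i[(\mathcal D_iF_S)(\xi)].$$
Here $\mathcal D_iF$ is a finite linear combination, not depending on $S$, of the multilinear derivatives
$$F^{(e)}(f(\xi))\,[f_{w_1}(\xi),\dots,f_{w_e}(\xi)],\tag{9}$$
where $w_1,\dots,w_e$ are coordinates of $\xi$.

Thus $\sum_i\mathbb E_i[\mathcal D_iF]=0$ for every polynomial $F$. The derivatives of $f$ are bounded on the support of each law of $\xi$. Polynomials approximate smooth functions on the cube together with any fixed number of derivatives. The identity therefore holds for $F=g\circ f^{-1}$, extended by zero, for every smooth compactly supported $g$.

**Step 3. Separating the components.** Within a type,
$$f_{xx}=-xf_x-\rho f_\rho,\qquad f_{yy}=-yf_y-\rho f_\rho,\qquad f_{xy}=f_\rho,\qquad f_{\rho w}=(\partial_w\log\phi_2)f_\rho .$$
Second derivatives across types vanish. So every second derivative of $f$ is a combination of first derivatives, with coefficients polynomial in $x,y,\rho$ and $(1-\rho^2)^{-1}$. Differentiating (9) and using induction on $e$ gives $\mathcal D_iF=\mathcal L_i(F\circ f)$, where $\mathcal L_i$ is a differential operator with coefficients of the same kind.

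Hence $\sum_i\mathbb E_i[\mathcal L_ig]=0$ for compactly supported $g$. The $\rho$-coordinates are constant under each component, and the other coordinates are Gaussian. Smooth cutoffs and dominated convergence therefore extend the identity to $g(\xi)=e^{v^\top\xi}$. This yields
$$\sum_iQ_i(v)e^{q_i(v)}=0,$$
where the $Q_i$ are polynomials and the $q_i$ are the distinct cumulant generating functions of $\xi$.

Exponentials of distinct polynomials without constant terms are linearly independent over the polynomials, as one sees by comparing growth along a generic line. So all $Q_i=0$. Taking imaginary $v$ and using Fourier inversion gives $\mathbb E_i[\mathcal L_ig]=0$ for each $i$ and each compactly supported $g$. Cutoffs extend this to $g=F_S\circ f$. Thus $\langle P_i,\gamma_i\rangle=0$ for each $i$, and triangularity gives $P_i=0$, a contradiction. ∎

*Proof of Lemma 4.* By Lemma 2, the block of $\Sigma$ for rows $t,t'$ is $\Gamma+\Psi\mathbf 1\{t=t'\}$, with $\Psi$ positive definite. Identities below are meant to hold in every $\mathcal A_S$.

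**Step 1. Spreadable polynomials form a polynomial ring.** Consider words $w=(I_1,\dots,I_k)$ whose letters are nonempty subsets of $[p]$. Such a word has length $k$ and degree $\sum_i|I_i|$. Put
$$z_{t,I}=\prod_{a\in I}z_{t,a},\qquad \mathsf M_w=\sum_{t_1<\dots<t_k}z_{t_1,I_1}\cdots z_{t_k,I_k},\qquad\zeta_a=\sum_tz_{t,a}.$$
The $\mathsf M_w$ form a basis of the spreadable multi-affine polynomials. They remain linearly independent in the algebra, since the $z_T$ are a basis.

For $a\in I$, the defining relations give $z_{t,I}(\Psi z_t+\Gamma\zeta)_a=0$, where $z_t$ is the vector of variables in row $t$. Inverting $\Psi_I$ expresses $z_{t,I}z_{t,a}$ as an $\mathbb R[\zeta]$-linear combination of the $z_{t,I'}$ with $I'\supset I$. The coefficients do not depend on $t$. Now split a product $\mathsf M_w\mathsf M_{w'}$ according to whether its two factors use a common row. This gives
$$\mathsf M_w\mathsf M_{w'}=\sum_{v\text{ a shuffle of }w,w'}\mathsf M_v+\big(\text{an }\mathbb R[\zeta]\text{-combination of }\mathsf M_v\text{ with }v\text{ shorter}\big),\tag{10}$$
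where shuffles are counted with multiplicity.

Radford's (1979) theorem states that, in characteristic zero, the shuffle algebra on an ordered alphabet is the polynomial algebra freely generated by the Lyndon words. These are the words that are lexicographically smaller than all their nontrivial rotations. Single letters are Lyndon, so the $\zeta_a$ are among the corresponding $\mathsf M_w$.

By (10) and induction on length, every $\mathsf M_w$ is a polynomial in the Lyndon ones. By Radford's theorem, the free polynomial algebra on Lyndon words has, in each degree, dimension equal to the number of words of that degree. Its image contains that many independent elements $\mathsf M_w$. Hence the Lyndon $\mathsf M_w$ are algebraically independent.

Ordering the singleton letters naturally, the generators of degree at most two are
$$\zeta_a,\qquad \chi_{ab}=\sum_tz_{t,a}z_{t,b},\qquad\psi_{ab}=\sum_{t<t'}z_{t,a}z_{t',b}\qquad(a<b).$$
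Therefore $q_i=Q_i(\zeta,\chi,\psi)$ for distinct polynomials $Q_i$ without constant terms.

**Step 2. Reduction to spreadable $P_i$.** Suppose some coefficient of some $P_i$ is nonzero, and let $T_0$ consist of the rows meeting its monomial. These rows cut the others into finitely many intervals, one of which is infinite. Keep only $T_0$ and that interval, and homogenize the coefficients of the $P_i$ with $T_0$ distinguished. The nonzero coefficient is preserved. So is the relation, because it consists of finite linear equations that depend only on order patterns.

Choose a minimal $U\subset T_0$ as in the proof of Lemma 3, and set the variables in $T_0\setminus U$ to zero. Then $P_i=z_U\tilde P_i$, where the $\tilde P_i$ are spreadable on the interval and not all zero.

Let $S$ be a finite set of items in the interval. By (3), in any multiple of $z_U$ we may substitute
$$z|_U=-\Sigma_U^{-1}\Sigma_{U,S}\,z|_S .$$
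For $j\in S$, this turns $(\Sigma z)_j$ into $(\tilde\Sigma z)_j$, where $\tilde\Sigma$ is the Schur complement of $\Sigma_U$. Multiplication by $z_U$ is therefore a well-defined linear map from $\mathcal A_S(\tilde\Sigma)$ to $\mathcal A_{U\cup S}(\Sigma)$. It sends basis elements to distinct basis elements, so it is injective. Writing $\tilde q_i$ for $q_i$ after the substitution, we conclude that
$$\sum_i\tilde P_ie^{\tilde q_i}=0\quad\text{in every }\mathcal A_S(\tilde\Sigma).\tag{11}$$
The matrix $\tilde\Sigma$ has the same block form as $\Sigma$, with the same $\Psi$. So Step 1 applies to it.

**Step 3. The exponents remain distinct.** Let $\zeta',\chi',\psi'$ be the generators on the interval. Let $\Pi$ be the $|U|\times p$ incidence matrix recording the column of each item of $U$. The substitution reads $z|_U=-\Sigma_U^{-1}\Pi\Gamma\zeta'$, and it sends
$$\zeta\mapsto(I-\Pi^\top\Sigma_U^{-1}\Pi\Gamma)\zeta'.$$
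This matrix has determinant $\det(\Sigma_U-\Pi\Gamma\Pi^\top)/\det\Sigma_U$. The determinant is positive, because $\Sigma_U-\Pi\Gamma\Pi^\top$ is block diagonal with principal submatrices of $\Psi$ as its blocks.

The interval lies entirely on one side of each item of $U$. So $\chi_{ab}$ and $\psi_{ab}$ are sent to $\chi'_{ab}$ and $\psi'_{ab}$ plus quadratic forms in $\zeta'$. The substitution is thus an invertible polynomial change of the generators, and the $\tilde q_i$ are distinct.

By Step 1, applied in each degree, (11) is an identity of power series in finitely many independent variables. The linear independence of exponentials over polynomials forces all $\tilde P_i=0$, a contradiction. ∎

*Proof of Lemma 5.* Let $\mathcal E$ be the ring spanned by the functions $s^ne^{Q(s)}$, where $\deg Q\le2$ and $Q(0)=0$. Let $\mathcal F$ be its fraction field, which is closed under differentiation. In this proof, $\ell$ and $\tilde\ell$ range over affine functions with positive slope. Let $I_{\ell\tilde\ell}$ be a primitive of $\Phi(\tilde\ell)\,\frac{d}{ds}\Phi(\ell)$.

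We have $\Phi(-x)=1-\Phi(x)$ and
$$\partial_x\Phi_2(x,y,\sigma)=\phi(x)\,\Phi\big((y-\sigma x)/\sqrt{1-\sigma^2}\big).$$
Hence each $g_i$ is a real linear combination of the functions $1$, $\Phi(\ell)$ and $I_{\ell\tilde\ell}$. It suffices to show that these functions are linearly independent over $\mathcal F$. Indeed, the coefficient of each one in $\sum_ie^{q_i}g_i$ is then a vanishing real combination of the distinct $e^{q_i}$, so it vanishes term by term.

**Step 1. The functions $1$ and $\Phi(\ell)$.** For $\ell(s)=a+cs$,
$$1-\Phi(\ell(s))=\frac{\phi(\ell(s))}{c}\int_0^\infty e^{-sv}k_\ell(v)\,dv,\qquad k_\ell(v)=e^{-av/c-v^2/(2c^2)} .$$
After clearing denominators and grouping by exponent, a nontrivial relation takes the form $\sum_Qe^{Q}B_Q=0$, with
$$B_Q(s)=p_Q(s)+\sum_\ell p_{Q,\ell}(s)\int_0^\infty e^{-sv}k_\ell(v)\,dv .$$
Here, for each $Q$ that occurs, the polynomials $p_Q,p_{Q,\ell}$ are not all zero.

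Integration by parts writes $B_Q$ as a polynomial plus the Laplace transform of $\sum_\ell p_{Q,\ell}(d/dv)k_\ell$. The $k_\ell$ are distinct Gaussian functions, so this analytic function is nonzero unless all $p_{Q,\ell}$ vanish. By Watson's lemma, each $B_Q$ is asymptotic to a nonzero multiple of an integer power of $s$ as $s\to\infty$. The term with the eventually largest $Q$ therefore cannot cancel, a contradiction.

**Step 2. Adding the functions $I_{\ell\tilde\ell}$.** Suppose there is a nontrivial relation over $\mathcal F$,
$$\sum a_{\ell\tilde\ell}I_{\ell\tilde\ell}+\sum a_\ell\Phi(\ell)+a_0=0,$$
and choose one with the fewest nonzero $a_{\ell\tilde\ell}$. By Step 1 at least one is nonzero, and we scale it to equal $1$. The derivative of the relation has fewer such terms, so all its coefficients vanish.

It follows that every $a_{\ell\tilde\ell}$ is constant. The coefficient of $\Phi(\tilde\ell)$ in the derivative then shows that $\sum_\ell a_{\ell\tilde\ell}\Phi(\ell)+a_{\tilde\ell}$ is constant for each $\tilde\ell$. This contradicts Step 1. ∎
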